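# Decentralized Soft-Minimum Tracking for Monotone DR-Submodular Maximization with Private Down-Closed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized maximization of a nonnegative, differentiable, monotone DR-submodular function in $d$ variables. Each of $n$ nodes holds a part of the objective and its own down-closed convex constraint, and the solution must satisfy all the constraints exactly. On a network of diameter $\Delta$, we obtain a multiplicative $(1-1/e-\epsilon)$-approximation in $O(\Delta\epsilon^{-1}\log n\log^2(nd/\epsilon))$ communication rounds. In each iteration a node evaluates one gradient and minimizes one separable convex function over its own set. The bound involves no smoothness constant, width or Slater constant.

The result is optimal up to logarithmic factors on every network. In dimension polynomial in $1/\epsilon$ and $\log(nb)$, every protocol with $b$-bit messages needs $\Omega(\Delta/\epsilon)$ rounds. Exceeding $1-1/e$ by a constant needs communication exponential in $d$.

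With one linear inequality per node, the method solves packing and covering linear programs to relative accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ parallel depth and $\tilde O(\mathrm{nnz}/\epsilon)$ work, counting real arithmetic operations. The best width-independent depth previously known to us is $\tilde O(1/\epsilon^2)$.

## 1 Introduction

In decentralized DR-submodular maximization, the nodes of a network maximize the average of their local functions by exchanging messages with their neighbors. Mokhtari et al. (2018) reached $(1-1/e)\mathrm{OPT}-\epsilon$ in $O(1/\epsilon^2)$ rounds. Xie et al. (2019) reduced this to $O(1/\epsilon)$ by gradient tracking.

Both methods require every node to know the whole feasible set. The feasibility proof of Xie et al. (their Lemma 1) shows why: an iterate is an average of directions chosen by different nodes, so all these directions must come from one convex set. Yet budgets and capacities are often as local as the data. We therefore consider

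$$\max_{x\in\mathcal C}\;F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad \mathcal C=\bigcap_{i=1}^n\mathcal C_i, \tag{1}$$

where only node $i$ knows $F_i$ and the down-closed convex set $\mathcal C_i$. No node can now compute a Frank–Wolfe direction, and averaging destroys feasibility.

We replace the average by the coordinatewise minimum, which preserves feasibility for down-closed sets. The nodes track a soft minimum whose temperature is learned separately in each coordinate. Our contributions are as follows.

- We propose Decentralized Soft-Minimum Tracking (DeSMT). For nonnegative, differentiable, monotone DR-submodular objectives, it returns a point of $\mathcal C$ with value at least $(1-1/e-\epsilon)\mathrm{OPT}$ in $\tilde O(\Delta/\epsilon)$ rounds (Theorem 1). For linear objectives the ratio is $1-\epsilon$ (Theorem 2).
- For explicit packing constraints, an iteration takes one gradient, nearly linear work and logarithmic depth. This improves the parallel iteration count from $\tilde O(1/\epsilon^2)$ to $\tilde O(1/\epsilon)$, both for monotone DR-submodular objectives and for packing and covering linear programs (Corollary 1).
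- In sufficiently high dimension, protocols with bounded messages can improve neither the factor $\Delta/\epsilon$ nor the ratio $1-1/e$ (Theorems 3 and 4). This holds even if the objective is public and local computation is unlimited.

**Table 1.** Iteration counts. The first two rows have additive error and suppress smoothness and network parameters. The other rows have multiplicative error.

| Method | Objective | Constraints | Iterations |
|---|---|---|---|
| Mokhtari et al. (2018) | smooth monotone DR | one shared convex set | $O(1/\epsilon^2)$ |
| Xie et al. (2019) | smooth monotone DR | one shared convex set | $O(1/\epsilon)$ |
| Mahoney et al. (2016) | linear | explicit packing | $\tilde O(1/\epsilon^2)$ |
| Boob et al. (2019) | linear | explicit packing and covering | $\tilde O(\text{width}/\epsilon)$ |
| Ene et al. (2019) | monotone DR | explicit packing | $\tilde O(1/\epsilon^2)$ |
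| **DeSMT** | linear or monotone DR | private down-closed sets | $\tilde O(1/\epsilon)$ |

## 2 Related Work

**Decentralized submodular maximization.** The methods above descend from continuous greedy (Calinescu et al., 2011; Bian et al., 2017), as does ours. Robey et al. (2019) allow distributed constraints when the agents control disjoint sets of variables. In (1), every node may constrain every variable. For convex objectives, private sets go back at least to Nedić et al. (2010), whose analysis uses a common interior point.

**Parallel packing problems.** Luby and Nisan (1993) solved positive linear programs in $\tilde O(1/\epsilon^4)$ parallel iterations. This was improved to $\tilde O(1/\epsilon^3)$ by Allen-Zhu and Orecchia (2015a) and to $\tilde O(1/\epsilon^2)$ by Mahoney et al. (2016). The rate $1/\epsilon$ was known for sequential methods (Allen-Zhu and Orecchia, 2015b) and with a dependence on the width (Boob et al., 2019). For submodular objectives, Chekuri and Quanrud (2019) obtained $\tilde O(1/\epsilon^4)$ iterations and Ene et al. (2019) obtained $\tilde O(1/\epsilon^2)$.

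Our local step is an exponential multiplier step (Tseng and Bertsekas, 1993). The idea of weighting an entropy by a variable that is itself updated multiplicatively comes from the area-convex regularizer of Sherman (2017).

**Lower bounds.** Arjevani and Shamir (2015) and Scaman et al. (2017) split a chain of variables between distant nodes to prove bounds for restricted algorithm classes. Nanongkai et al. (2011) used pointer chasing to bound rounds in networks. Dobzinski and Vondrák (2013) encoded set disjointness in submodular valuations. We combine these ideas and place the private information in the constraints. The bounds of Li et al. (2020) concern rounds of oracle queries, which are free in our lower bounds.

## 3 Notation and Preliminaries

Inequalities between vectors are coordinatewise. The notation $\tilde O$ hides logarithms of the problem size and of $1/\epsilon$. Let $\mathcal X=[0,1]^d$, let $x^*$ solve (1), and put $\mathrm{OPT}=F(x^*)$.

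**Assumption 1.** The network is a known connected graph with $n\ge2$ nodes and diameter $\Delta$. In each round, each node sends one message to each neighbor.

**Assumption 2.** Each $\mathcal C_i\subseteq\mathcal X$ is nonempty, compact, convex and down-closed: $0\le y\le x\in\mathcal C_i$ implies $y\in\mathcal C_i$.

**Assumption 3.** Each $F_i:\mathcal X\to\mathbb R_+$ is differentiable, monotone and DR-submodular: $\nabla F_i(x)\ge\nabla F_i(y)\ge0$ whenever $x\le y$.

The function $F$ is concave along nonnegative directions. Hence

$$F(y)-F(x)\ge\langle\nabla F(y),y-x\rangle\quad\text{for }x\le y, \tag{2}$$

$$\langle\nabla F(x),x^*\rangle\ge F(x\vee x^*)-F(x)\ge \mathrm{OPT}-F(x). \tag{3}$$

For $s\in\mathbb R^n$ and a temperature $w>0$, define the soft minimum and its weights by

$$\mu(s,w)=-w\ln\sum_ie^{-s_i/w},\qquad \pi_i(s,w)=e^{(\mu(s,w)-s_i)/w}.$$

Let $H$ denote entropy and $\mathrm{KL}$ relative entropy, both with natural logarithms. Expanding the definitions shows that every probability vector $q$ satisfies

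$$\langle q,s\rangle-wH(q)=\mu(s,w)+w\,\mathrm{KL}\big(q\,\|\,\pi(s,w)\big). \tag{4}$$

Thus $\mu(s,w)$ is the minimum over $q$ of the left side. It is nondecreasing in $s$, is $(\ln n)$-Lipschitz in $w$, and satisfies

$$\min_is_i-w\ln n\le\mu(s,w)\le\min_is_i. \tag{5}$$

## 4 Decentralized Soft-Minimum Tracking

Node $i$ accumulates points of $\mathcal C_i$ in a vector $S_i$. The common solution is essentially $\min_iS_i/T$. We write $S_{\cdot j}=(S_{ij})_{i\le n}$.

Set
$$K=16(1+\ln n),\qquad T\ge5K,\qquad \Lambda=\ln(dT^3),$$
where $T$ is an integer. The nodes first compute $\min_i\max\{s:se_j\in\mathcal C_i\}$ for each coordinate $j$. If this number is zero, the coordinate vanishes on $\mathcal C$ and is deleted. Otherwise let $u_j$ be this number rounded down to a power of two. Then $u/d\in\mathcal C$ and $x^*\le2u$. The vector $\sigma=u/(dT^2)$ serves as both the rounding unit and the lowest temperature.

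**Algorithm 1 (DeSMT).** Initialize $S_i^{(1)}=u/d$ and $w^{(1)}=\sigma$. At every time $t$, let $M_j^{(t)}$ be $\min_iS_{ij}^{(t)}$ rounded down to a multiple of $\sigma_j$, and put $y^{(t)}=M^{(t)}/T$. For $t=1,\dots,T-1$, perform the following steps. The superscript $(t)$ is omitted.

1. Agree on a vector $\hat c$ with $(1-1/T)\nabla F(y)\le\hat c\le\nabla F(y)$.
2. For each $j$, agree on a target
$$z_j=\mu(S_{\cdot j},w_j)+w_j\Big(1+\frac{H(\pi(S_{\cdot j},w_j))}{K}\Big)-\zeta_j,\qquad\zeta_j\in[0,\sigma_j].$$
3. Each node $i$ computes
$$a_i\in\arg\min_{a\in\mathcal C_i}\sum_j\hat c_jw_j\exp\Big(\frac{z_j-S_{ij}-a_j}{w_j}\Big)$$
and sets $S_i^{(t+1)}=S_i+a_i$ and $p_{ij}=\exp\big((z_j-S_{ij}^{(t+1)})/w_j\big)$.
4. With $P_j=\sum_ip_{ij}$, agree on
$$w_j^{(t+1)}=w_je^{(1-P_j)/K}+\zeta_j',\qquad\zeta'_j\in[\sigma_j,2\sigma_j].$$

Every node outputs $y^{(T)}$.

The errors $\zeta_j,\zeta_j'$ may take any values in their intervals. The first-order optimality condition in step 3 is

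$$\sum_j\hat c_jp_{ij}(a_{ij}-x_j)\ge0\qquad\text{for all }x\in\mathcal C_i. \tag{6}$$

One may view $p_{ij}$ as the share of the value of coordinate $j$ that is offered to node $i$. The total share $P_j$ is close to one when the soft minimum grows by about $w_j$. Step 4 therefore moves the temperature toward the current growth rate of the coordinate.

Changing the temperature by $\delta$ changes the soft minimum by about $-H\delta$. The entropy term in step 2 cancels this effect to first order. Apart from rounding, no error then accumulates from one iteration to the next.

## 5 Convergence Analysis

Assumptions 1–3 hold throughout this section. All proofs are in Appendix A. We begin with feasibility.

**Lemma 1.** We have $T\sigma=y^{(1)}\le\dots\le y^{(T)}$, and each $y^{(t)}$ lies in $\mathcal C$. Moreover, $\min_iS^{(t)}_{ij}\le2Tu_j$.

The entropy in step 2 is computed before the nodes move. The next lemma controls how far it can change.

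**Lemma 2.** Strictly positive probability vectors $q,q'$ on at most $n$ points satisfy
$$|H(q)-H(q')|\le2(1+\ln n)\sqrt{\mathrm{KL}(q'\|q)}.$$

Define
$$G_j^{(t)}=\mu(S_{\cdot j}^{(t)},w_j^{(t)})-Kw_j^{(t)},\qquad g_j^{(t)}=\max\Big\{\sum_ip_{ij}^{(t)}a_{ij}^{(t)},\ \frac{w_j^{(t)}}2\Big\}.$$
The following lemma is the core of the analysis. It concerns one coordinate, and it uses nothing about the local decisions except that they are nonnegative.

**Lemma 3.** For all $j$ and $t<T$,
$$0<P_j^{(t)}<3,\qquad g_j^{(t)}\le2w_j^{(t)},\qquad g_j^{(t)}\le G_j^{(t+1)}-G_j^{(t)}+3K\sigma_j.$$

**Lemma 4.** For all $t\le T$, we have $\sigma\le w^{(t)}\le Tu=dT^3\sigma$ and $2w^{(t)}\le M^{(t)}-G^{(t)}\le2Kw^{(t)}$.

We now sum over coordinates with weights $c^{(t)}=\nabla F(y^{(t)})$. These weights are nonincreasing in $t$, and this property takes the place of smoothness. Put
$$\Gamma_t=\langle c^{(t)},g^{(t)}\rangle,\qquad\gamma_t=\langle c^{(t)},x^*\rangle,$$
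$$E_t=\langle c^{(t)},M^{(t)}-G^{(t)}\rangle,\qquad L_t=K\sum_jc_j^{(t)}x_j^*\ln\frac{Tu_j}{w_j^{(t)}}.$$

**Lemma 5.** Scale $F$ so that $\mathrm{OPT}=1$. For $t<T$,

$$\Gamma_t\le T\big(F(y^{(t+1)})-F(y^{(t)})\big)+E_t-E_{t+1}+3K/T, \tag{7}$$

$$\Gamma_t\ge(1-3/T)\gamma_t+L_{t+1}-L_t, \tag{8}$$

and $E_t\le4K\Gamma_t$. For $t\le T$, we have $E_t\ge0$, $0\le L_t\le K\Lambda\gamma_t$ and $\gamma_t\le2dT$. Finally, $E_1\le1$ and

$$\sum_{t<T}\Gamma_t\le TF(y^{(T)})+4K. \tag{9}$$

**Theorem 1.** Under Assumptions 1–3, DeSMT outputs $y^{(T)}\in\mathcal C$ with
$$F(y^{(T)})\ge\Big(1-\frac1e-\frac{3K\Lambda^2}{T}\Big)\mathrm{OPT}.$$
It uses at most $6\Delta T$ rounds. Each message consists of $O(d)$ floating-point numbers with $O(\log(ndT))$ significant bits. In particular, the ratio $1-1/e-\epsilon$ takes $O(\epsilon^{-1}\log n\log^2(nd/\epsilon))$ gradient evaluations per node and $O(\Delta)$ times as many rounds.

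**Theorem 2.** If in addition $F(x)=\langle c,x\rangle$, then $F(y^{(T)})\ge(1-2K\Lambda/T)\mathrm{OPT}$.

Since the dependence on $n$ is logarithmic, we can afford one node for each row of a linear program. Below, arithmetic operations, rounding, $\exp$ and $\ln$ have unit cost.

**Corollary 1.** Let $A\ge0$ be a matrix with $\mathrm{nnz}$ nonzero entries and no zero row or column, and let $0<\epsilon\le1/2$.

(a) For $c\ge0$, a deterministic parallel algorithm finds feasible solutions to
$$\max\{\langle c,x\rangle:Ax\le\mathbf 1,\ x\ge0\}\quad\text{and}\quad\min\{\langle\mathbf 1,\nu\rangle:A^\top\nu\ge c,\ \nu\ge0\}$$
whose values are within factors $1\pm\epsilon$ of the optimum. Its depth is $O(\epsilon^{-1}\log^3(\mathrm{nnz}/\epsilon))$ and its work is $O(\mathrm{nnz}\cdot\epsilon^{-1}\log^3(\mathrm{nnz}/\epsilon))$.

(b) For $F$ as in Assumption 3, the ratio $1-1/e-\epsilon$ over $\{x\in\mathcal X:Ax\le\mathbf 1\}$ is reached with $\tilde O(1/\epsilon)$ gradient evaluations, $\tilde O(1/\epsilon)$ additional depth and $\tilde O(\mathrm{nnz}/\epsilon)$ additional work.

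## 6 Lower Bounds

We now allow any protocol whose messages have $b$ bits. Nodes have complete descriptions of their inputs, shared randomness and unlimited computation. A protocol *achieves ratio $\alpha$* for $F$ if, for all sets satisfying Assumption 2, a designated node outputs $x\in\mathcal C$ with $F(x)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

Fix $0<\epsilon\le1/400$ and a finite set $\Omega$ with $|\Omega|\ge2$. Let $q=\lceil6/\epsilon\rceil$, let $h\ge(2/\epsilon)\log_2|\Omega|$ be an integer, and put $\Sigma=[h]\times[q]$. For $v\in\mathbb R_+^\Sigma$, write $v(U)=\sum_{\beta\in U}v_\beta$ and $|v|=v(\Sigma)$.

**Lemma 6.** There are sets $U_\omega\subset\Sigma$, $\omega\in\Omega$, of size $h$ with pairwise intersections of size at most $\epsilon h$, and a nonnegative smooth monotone DR-submodular function $f$ on $\mathbb R_+^\Sigma$, with the following properties. Put $\chi_\omega=\mathbf 1_{U_\omega}/h$. For $\Omega'\subseteq\Omega$, let $V(\Omega')$ be the down-closure of $\mathrm{conv}(\{0\}\cup\{\chi_\omega:\omega\in\Omega'\})$.

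(a) $f(\chi_\omega)=1-\epsilon/4$ for all $\omega$.

(b) If $v\in V(\Omega')$ and $\omega\notin\Omega'$, then $v(U_\omega)\le\epsilon$.

(c) If $v\in V(\Omega')$ and $v(U_\omega)\le\epsilon$ for all $\omega\in\Omega'$, then $f(v)\le1-e^{-|v|}+\epsilon/2$.

**Lemma 7.** Suppose only two nodes $\mathsf A,\mathsf B$, at distance $\Delta$, have private inputs. Two players who hold these inputs can simulate $R$ rounds with $2\lceil R/\Delta\rceil$ alternating messages and at most $2nbR$ bits. At the end, one of them knows the output.

**Theorem 3.** Fix a network satisfying Assumption 1, $b\ge1$ and $0<\epsilon\le1/400$. There are a dimension $d=O(\epsilon^{-7}\log^2(nb/\epsilon))$ and a smooth objective satisfying Assumption 3, known to all nodes, for which achieving ratio $1-1/e-\epsilon$ requires at least $\Delta/(128\epsilon)$ rounds.

The dimension is polylogarithmic in $b$, so the theorem covers messages of any length polynomial in $d$.

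**Theorem 4.** There is an absolute constant $c_1$ such that the following holds for every network satisfying Assumption 1, $b\ge1$, $0<\epsilon\le1/400$ and $d\ge c_1/\epsilon^2$. There is a smooth objective satisfying Assumption 3, known to all nodes, for which achieving ratio $1-1/e+\epsilon$ requires $2^{\Omega(\epsilon^2d)}/(nb)$ rounds.

## 7 Conclusion

With private down-closed constraints, the worst-case number of rounds needed for ratio $1-1/e-\epsilon$ in high dimension is $\Delta/\epsilon$, up to logarithmic factors. DeSMT aggregates along a spanning tree, and its local step is a convex program, so it is neither a gossip method nor projection-free. Our lower bounds use sets with very long descriptions. They do not show that Corollary 1 is optimal for explicit linear programs.

## A Proofs

This appendix proves the statements of Sections 5 and 6 in order. We write $\ell=1+\ln n$, so that $K=16\ell$ and every entropy lies in $[0,\ell]$. We abbreviate $F(y^{(t)})$ to $F^{(t)}$. Since $T\ge80$, we have $\Lambda>13$. The approximation guarantees are trivial when $\mathrm{OPT}=0$, so in proving them we scale to $\mathrm{OPT}=1$.

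### A.1 Proof of Lemma 1

The vector $S_i^{(t)}$ is a sum of $t\le T$ points of $\mathcal C_i$, and $0\in\mathcal C_i$. Hence $S_i^{(t)}/T\in\mathcal C_i$. Since $0\le y^{(t)}\le S_i^{(t)}/T$ for every $i$, down-closedness gives $y^{(t)}\in\mathcal C$.

The sequence $y^{(t)}$ is nondecreasing because $a_i\ge0$. Also $M^{(1)}=u/d=T^2\sigma$, so $y^{(1)}=T\sigma$.

For the last claim, take the node $i$ that attains the minimum in the definition of $u_j$. By down-closedness, every $a\in\mathcal C_i$ has $a_j\le2u_j$. Thus $S^{(t)}_{ij}\le2Tu_j$. ∎

### A.2 Proof of Lemma 2

First, we show that every positive vector $r$ with at most $n$ entries and $\sum_ir_i\le1$ satisfies

$$\Big(\sum_ir_i(1+\ln r_i)^2\Big)^{1/2}\le\ell. \tag{10}$$

Write $r_i=e^{-1-s_i}/n$. Then $|1+\ln r_i|\le\max\{1,\ln n\}+(s_i)_+$. Since $s^2e^{-s}\le4e^{-2}$ for $s\ge0$, we have $\sum_ir_i(s_i)_+^2\le4e^{-3}<1/4$. By Minkowski's inequality, the left side of (10) is at most $\max\{1,\ln n\}+1/2$. This is at most $\ell$ because $n\ge2$.

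Now consider the function $\xi\mapsto-\sum_i\xi_i^2\ln\xi_i^2$ on the segment from $\sqrt q$ to $\sqrt{q'}$. Its partial derivatives are $-2\xi_i(1+\ln\xi_i^2)$. The segment lies in the Euclidean unit ball, so (10) bounds the norm of the gradient by $2\ell$. Therefore $|H(q)-H(q')|\le2\ell\|\sqrt q-\sqrt{q'}\|_2$. Finally,
$$\|\sqrt q-\sqrt{q'}\|_2^2=2-2\sum_i\sqrt{q_iq_i'}\le-2\ln\sum_iq_i'\sqrt{q_i/q_i'}\le\mathrm{KL}(q'\|q),$$
where the last step is Jensen's inequality. ∎

### A.3 Proof of Lemma 3

Fix $j$ and $t$ and drop these indices. Let $s=S_{\cdot j}^{(t)}$, let $a=(a_{ij})_i\ge0$, and let $G^+=G_j^{(t+1)}$. Put $\theta=1-P$ and $\tilde w=we^{\theta/K}$. Consider the three distributions
$$\pi^0=\pi(s,w),\qquad\pi^1=\pi(s+a,w),\qquad\pi^2=\pi(s+a,\tilde w).$$
Let $H_0,H_1,H_2$ be their entropies, and put $D_1=\mathrm{KL}(\pi^1\|\pi^0)$ and $D_2=\mathrm{KL}(\pi^2\|\pi^1)$. Define
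$$r=\frac{\mu(s+a,w)-\mu(s,w)+\zeta}{w}\ge0.$$

**The shares.** By step 3, $P=\exp\big((z-\mu(s+a,w))/w\big)$ and $p_i=P\pi_i^1$. The choice of $z$ then gives

$$\ln P=1+H_0/K-r. \tag{11}$$

Hence $0<P\le e^{17/16}<3$, so $-2<\theta<1$.

Apply (4) with $q=\pi^1$ at $(s+a,w)$ and at $(s,w)$, and subtract. This gives $\mu(s+a,w)-\mu(s,w)=\langle\pi^1,a\rangle+wD_1$. Since $\zeta\ge0$,

$$\sum_ip_ia_i\le wP(r-D_1). \tag{12}$$

By (11), $Pr\le re^{17/16-r}\le e^{1/16}<2$. Therefore $g\le2w$.

**The change of $G$.** Apply (4) with $q=\pi^2$ at $(s+a,\tilde w)$ and at $(s+a,w)$, and subtract:
$$\mu(s+a,\tilde w)=\mu(s+a,w)+wD_2-(\tilde w-w)H_2.$$
The function $w\mapsto\mu(s+a,w)-Kw$ is $(K+\ell)$-Lipschitz, and the new temperature is within $2\sigma$ of $\tilde w$. Since $\zeta+2\sigma(K+\ell)\le3K\sigma$, we obtain
$$G^+-G+3K\sigma\ge w\big[r+D_2-(K+H_2)(e^{\theta/K}-1)\big].$$
We have $e^x-1\le x+x^2$ for $|x|\le1$, and $(K+H_2)/K^2\le17/256<1/15$. It follows that

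$$G^+-G+3K\sigma\ge wX,\qquad X:=r+D_2-\Big(1+\frac{H_2}K\Big)\theta-\frac{\theta^2}{15}. \tag{13}$$

By (12) and (13), it remains to prove $X\ge1/2$ and $X\ge P(r-D_1)$.

**The first bound.** By (11) and $-\ln P\ge\theta$, we have $r\ge1+\theta$. Hence
$$X\ge1-\frac{H_2\theta}K-\frac{\theta^2}{15}\ge1-\frac1{16}-\frac4{15}>\frac12.$$

**The second bound.** Write $r-Pr=\theta r$ and substitute (11):

$$X-P(r-D_1)=(P-1)\ln P+PD_1+D_2+\frac{\theta(H_0-H_2)}K-\frac{\theta^2}{15}. \tag{14}$$

The function $\ln P/(P-1)$ is decreasing and exceeds $1/2$ at $P=3$. Thus $(P-1)\ln P\ge\theta^2/2$.

By Lemma 2 and the AM–GM inequality,
$$\frac{|\theta|\,|H_1-H_2|}K\le\frac{|\theta|\sqrt{D_2}}8\le D_2+\frac{\theta^2}{256}.$$
We also claim that
$$\frac{|\theta|\,|H_0-H_1|}K\le PD_1+\frac{\theta^2}8.$$
If $P\ge1/2$, Lemma 2 bounds the left side by $|\theta|\sqrt{D_1}/8\le D_1/2+\theta^2/128$. If $P<1/2$, then $\theta>1/2$, and $|H_0-H_1|\le\ell$ bounds it by $\theta/16\le\theta^2/8$.

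Therefore (14) is at least $\theta^2\big(\tfrac12-\tfrac1{256}-\tfrac18-\tfrac1{15}\big)\ge0$. ∎

### A.4 Proof of Lemma 4

The bound $w^{(t)}\ge\sigma$ holds by construction. By (5), $G^{(1)}\ge(T^2-2K)\sigma$. By Lemma 3, $G$ decreases by at most $3K\sigma$ per iteration. Since $T\ge5K$,
$$G^{(t)}\ge(T^2-2K-3KT)\sigma\ge0.$$
Together with (5) and Lemma 1, this gives $Kw_j^{(t)}\le\min_iS_{ij}^{(t)}\le2Tu_j$. Hence $w^{(t)}\le Tu$.

By (5) and the definition of $M$, the difference $M_j-\mu(S_{\cdot j},w_j)$ lies in $[-\sigma_j,w_j\ln n]$. Thus $(K-1)w\le M-G\le(K+\ln n)w$, which implies the second claim. ∎

### A.5 Proof of Lemma 5

By Lemma 1 and Assumption 3, $c^{(t)}\ge c^{(t+1)}\ge0$. Applying (2) to $0\le y^{(1)}=T\sigma$ gives

$$\langle c^{(t)},\sigma\rangle\le\frac{\langle c^{(1)},y^{(1)}\rangle}T\le\frac{F^{(1)}-F(0)}T\le\frac1T. \tag{15}$$

Since $x^*\le2dT^2\sigma$, it follows that $\gamma_t\le2dT$.

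Lemma 4 gives $0\le L_t\le K\Lambda\gamma_t$ and $0\le E_t\le2K\langle c^{(t)},w^{(t)}\rangle$. For $t<T$, the last quantity is at most $4K\Gamma_t$ because $g\ge w/2$. For $t=1$, it is at most $2K/T\le1$ by (15).

**Proof of (7).** Put $Q^{(t)}=M^{(t)}-G^{(t)}$. Lemmas 3 and 4 give two bounds:
$$g^{(t)}\le M^{(t+1)}-M^{(t)}+Q^{(t)}-Q^{(t+1)}+3K\sigma,\qquad g^{(t)}\le Q^{(t)}.$$
Take the inner product of the first with $c^{(t+1)}$ and of the second with $c^{(t)}-c^{(t+1)}$, and add:
$$\Gamma_t\le\langle c^{(t+1)},M^{(t+1)}-M^{(t)}\rangle+E_t-E_{t+1}+3K\langle c^{(t+1)},\sigma\rangle.$$
Now (2) and (15) yield (7). Summing (7) over $t<T$ gives $\sum_t\Gamma_t\le TF^{(T)}+1+3K$, which implies (9).

**Proof of (8).** Sum (6) over the nodes with $x=x^*$. Using step 1 and $P_j<3$, we get
$$\Gamma_t\ge\sum_j\hat c_j\sum_ip_{ij}a_{ij}\ge\sum_j\hat c_jP_jx_j^*\ge\sum_jc_j^{(t)}P_jx_j^*-\frac{3\gamma_t}T.$$
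By step 4,

$$P_j\ge1-K\ln\frac{w_j^{(t+1)}}{w_j^{(t)}}=1+K\ln\frac{Tu_j}{w_j^{(t+1)}}-K\ln\frac{Tu_j}{w_j^{(t)}}. \tag{16}$$

Both logarithms on the right are nonnegative by Lemma 4. Substitute (16), and replace $c_j^{(t)}$ by the smaller $c_j^{(t+1)}$ in front of the first of them. This gives (8). ∎

### A.6 Proof of Theorem 1

**Approximation.** The quantity $L_t$ can be large when the initial gradients are large, so we compress it. Let $B=K\Lambda$ and define
$$\psi(s)=\begin{cases}s,&0\le s\le B,\\ B\,(1+\ln(s/B)),&s>B.\end{cases}$$
This function is concave and increasing, with $\psi'(s)=\min\{1,B/s\}$. Lemma 5 implies
$$0\le\psi(L_t)\le B(1+\ln(2dT))\le K\Lambda^2.$$
The bound $L_t\le B\gamma_t$ and (3) imply
$$\psi'(L_t)\gamma_t\ge\min\{\gamma_t,1\}\ge1-F^{(t)}.$$
By concavity and (8),
$$\psi(L_{t+1})-\psi(L_t)\le\psi'(L_t)\big(\Gamma_t-(1-3/T)\gamma_t\big)\le\Gamma_t-(1-F^{(t)})+\frac3T.$$
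Put $\Psi_t=E_t+\psi(L_t)\ge0$. Combining the last display with (7) gives
$$1-F^{(t)}\le T(F^{(t+1)}-F^{(t)})+\Psi_t-\Psi_{t+1}+\frac{4K}T.$$
In terms of $W_t=1-F^{(t)}+\Psi_t/T$, this reads

$$W_{t+1}\le\Big(1-\frac1T\Big)W_t+\frac{\Psi_t+4K}{T^2}. \tag{17}$$

By (9), $\sum_{t<T}\Gamma_t\le2T$. Hence $\sum_{t<T}\Psi_t\le(8K+K\Lambda^2)T$. We also have $W_1\le1+(1+K\Lambda^2)/T$ and $(1-1/T)^{T-1}\le1/e+1/T$. Unrolling (17), we obtain
$$1-F^{(T)}\le W_T\le\frac1e+\frac{2+12K+2K\Lambda^2}T\le\frac1e+\frac{3K\Lambda^2}T.$$
Feasibility was shown in Lemma 1.

**Communication.** Fix a breadth-first spanning tree. Collecting coordinatewise sums or minima at the root and broadcasting the result takes at most $2\Delta$ rounds. Each iteration uses three such operations.

1. The first computes $M$. Node $i$ contributes the integers $\lfloor S_{ij}/\sigma_j\rfloor$, capped at $2dT^3$. By Lemma 1, the cap does not change the minimum.
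2. The second computes $\hat c$ and $z$. With $s_i=(S_{ij}-M_j)/w_j\ge0$, put $Z=\sum_ie^{-s_i}$ and $Z'=\sum_is_ie^{-s_i}$. The soft minimum is $M_j-w_j\ln Z$, and the entropy is $\ln Z+Z'/Z$.
3. The third computes $P$ and the new temperatures.

Two more operations compute $u$ and $M^{(T)}$. The total is at most $6\Delta T$ rounds.

All the sums have nonnegative terms. Thus $O(\log(ndT))$ significant bits give any prescribed inverse-polynomial relative accuracy, which suffices for step 1. Moreover, $1/e\le Z\le n$, $Z'\le n$, $P_j<3$ and $w_j\le dT^3\sigma_j$. The root can therefore compute the midpoints of the intervals allowed in steps 2 and 4 to within $\sigma_j/4$. It rounds them to the nearest multiples of $\sigma_j/2$. These lie in the allowed intervals and are specified by $O(\log(ndT))$ bits. ∎

### A.7 Proof of Theorem 2

For a linear objective, $\gamma_t=1$ for all $t$. Summing (8) and using (9) gives
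$$(T-1)(1-3/T)-K\Lambda\le TF^{(T)}+4K.$$
Hence $F^{(T)}\ge1-(4+4K+K\Lambda)/T\ge1-2K\Lambda/T$. ∎

### A.8 Proof of Corollary 1

For (b), first append the rows $x_j\le1$. For (a), no box is needed because the objective is defined on the whole orthant. Duplicate a row if there is only one.

Treat row $i$ as a node that keeps only the coordinates $J_i=\{j:A_{ij}>0\}$. Its set is
$$\Big\{a\in\mathbb R_+^{J_i}:\sum_jA_{ij}a_j\le1\Big\}.$$
In coordinate $j$, take all minima, soft minima and sums over the rows with $A_{ij}>0$.

The analysis applies unchanged. The restriction of $y^{(t)}$ to $J_i$ is dominated by $S_i^{(t)}/T$, so $Ay^{(t)}\le\mathbf 1$. Inequality (6) holds for the restriction of $x^*$. The arguments for a single coordinate use only that at most $n$ nodes take part.

By the KKT conditions, step 3 is solved by
$$a_{ij}=w_j(\eta_{ij}-\xi_i)_+,\qquad\eta_{ij}=\frac{z_j-S_{ij}}{w_j}+\ln\frac{\hat c_j}{A_{ij}},$$
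where $\xi_i$ makes the row tight. Coordinates with $\hat c_j=0$ receive zero, and $a_i=0$ if there are no others. The equation for $\xi_i$ is monotone and piecewise linear, so sorting the $\eta_{ij}$ and taking prefix sums solves it.

Apart from the gradient, an iteration thus takes $O(\log\mathrm{nnz})$ depth and $O(\mathrm{nnz}\log\mathrm{nnz})$ work. Theorem 1 gives (b), and Theorem 2 gives the packing solution in (a).

For the covering solution, use $\hat c=c$ and put $\nu_i^{(t)}=\max_{j\in J_i}c_jp_{ij}^{(t)}/A_{ij}$. By (6), $a_i$ maximizes $\sum_jc_jp_{ij}a_j$ over the set of row $i$. Hence $\nu_i^{(t)}=\sum_jc_jp^{(t)}_{ij}a^{(t)}_{ij}$, and (9) gives
$$\sum_{t<T}\sum_i\nu_i^{(t)}\le(T+4K)\,\mathrm{OPT}.$$
On the other hand, (16) and Lemma 4 give
$$\sum_{t<T}\sum_iA_{ij}\nu_i^{(t)}\ge c_j\sum_{t<T}P_j^{(t)}\ge c_j(T-1-K\Lambda).$$
For a suitable $T=O(\epsilon^{-1}\log^2(\mathrm{nnz}/\epsilon))$, the vector $\sum_t\nu^{(t)}/(T-1-K\Lambda)$ is therefore feasible and has cost at most $(1+\epsilon)\mathrm{OPT}$. ∎

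### A.9 Proof of Lemma 6

For each $\omega$ and each $m\in[h]$, put one uniformly random element of $\{m\}\times[q]$ into $U_\omega$, independently. By the Chernoff bound, two given sets share at least $\epsilon h$ elements with probability at most
$$\big(e/(q\epsilon)\big)^{\epsilon h}\le2^{-\epsilon h}\le|\Omega|^{-2}.$$
A union bound over pairs shows that the required sets exist.

Define
$$\varphi(s)=\begin{cases}1-s,&0\le s\le1-\epsilon,\\(1+\epsilon-s)^2/(4\epsilon),&1-\epsilon\le s\le1+\epsilon,\\0,&s\ge1+\epsilon,\end{cases}\qquad f(v)=1-\frac1h\sum_{m=1}^h\prod_{l=1}^q\varphi(hv_{ml}).$$
The function $\varphi$ is convex and nonincreasing, takes values in $[0,1]$, has a Lipschitz derivative, and satisfies $\varphi(s)\ge1-s$. Each partial derivative of $f$ is a product of bounded, nonnegative, nonincreasing Lipschitz functions. Thus $f$ is nonnegative, smooth, monotone and DR-submodular.

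Part (a) follows from $\varphi(1)=\epsilon/4$. Part (b) follows from the bound on the intersections.

For (c), write $v\le\sum_{\omega\in\Omega'}\lambda_\omega\chi_\omega$ with $\lambda\ge0$ and $\sum_\omega\lambda_\omega\le1$. Then $hv_{ml}\le1$ and
$$h\|v\|_2^2\le\sum_\omega\lambda_\omega v(U_\omega)\le\epsilon.$$
For $s\in[0,1]$, we have $0\le e^{-s}-(1-s)\le s^2/2$. Replacing the factors one at a time gives
$$\prod_l\varphi(hv_{ml})\ge\prod_l(1-hv_{ml})\ge\exp\Big(-h\sum_lv_{ml}\Big)-\frac{h^2}2\sum_lv_{ml}^2.$$
Average over $m$ and apply Jensen's inequality to obtain $1-f(v)\ge e^{-|v|}-\epsilon/2$. ∎

### A.10 Proof of Lemma 7

Let Alice hold the input of $\mathsf A$ and Bob that of $\mathsf B$. Suppose both know all messages sent before round $t_0$.

By induction on $s$, Alice can compute the messages sent in round $t_0+s$ by every node at distance more than $s$ from $\mathsf B$. Indeed, she knows the input of such a node, and all its neighbors are at distance more than $s-1$ from $\mathsf B$. In particular, she can compute what $\mathsf A$ sends in the next $\Delta$ rounds. Bob can do the same for $\mathsf B$.

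After exchanging these messages, both can reconstruct all messages of these $\Delta$ rounds. They repeat this $\lceil R/\Delta\rceil$ times. Only messages of $\mathsf A$ and $\mathsf B$ are transmitted, which is at most $2nbR$ bits. At least one player knows the input of the designated node and can compute its output. ∎

### A.11 Proof of Theorem 3

In the pointer chasing problem, Alice and Bob hold maps $\tau_A,\tau_B:[N]\to[N]$. Let $j_0=1$, and let $j_t=\tau_A(j_{t-1})$ for odd $t$ and $j_t=\tau_B(j_{t-1})$ for even $t$. We use the following result.

> **Fact** (Mao et al., 2024, Theorem 1.2 and Corollary 1.3). Every randomized protocol with at most $k-1$ messages, the first sent by Alice, that computes the parity of $j_k$ with error at most $1/3$ communicates $\Omega(N/k)$ bits.

Set $k=\lfloor1/(32\epsilon)\rfloor-1$ and $N=\lceil c_0n^2b/\epsilon^2\rceil$, where $c_0$ is a large absolute constant.

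**The instance.** Apply Lemma 6 with $\Omega=[N]^k$ and the smallest allowed $h$. Choose any $N$ of the resulting sets and also label them $U_1,\dots,U_N$, with vectors $\chi_1,\dots,\chi_N$.

Let $\Omega_A$ consist of the words $\omega$ with $\omega_t=\tau_A(\omega_{t-1})$ for all odd $t$, where $\omega_0=1$. Define $\Omega_B$ in the same way using $\tau_B$ and even $t$. Their only common word is $\omega^*=(j_1,\dots,j_k)$.

The variables are $x_{t\alpha\beta}$ for $0\le t\le k$ and $\alpha,\beta\in\Sigma$. Thus $d=(k+1)(hq)^2=O(\epsilon^{-7}\log^2N)$. Define the marginals
$$\rho_t(\alpha)=(k+1)\sum_\beta x_{t\alpha\beta},\qquad v_\beta=\sum_{t,\alpha}x_{t\alpha\beta}.$$
Every node has the objective $F(x)=f(v)$. It satisfies Assumption 3 because $x\mapsto v$ is linear with nonnegative coefficients.

Let $\mathcal Z(\tau)$ be the down-closure of $\mathrm{conv}\{(\chi_j,\chi_{\tau(j)}):j\in[N]\}$. Choose nodes $\mathsf A,\mathsf B$ at distance $\Delta$, and define the sets as follows.

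- $\mathcal C_{\mathsf A}$ consists of the $x\in\mathcal X$ with $v\in V(\Omega_A)$, $\rho_0\le\chi_1$, and $(\rho_{t-1},\rho_t)\in\mathcal Z(\tau_A)$ for all odd $t$.
- $\mathcal C_{\mathsf B}$ consists of the $x\in\mathcal X$ with $v\in V(\Omega_B)$ and $(\rho_{t-1},\rho_t)\in\mathcal Z(\tau_B)$ for all even $t\ge2$.
- Every other node has the set $\mathcal X$.

These sets satisfy Assumption 2. The point $x_{t\alpha\beta}=\chi_{j_t}(\alpha)\chi_{\omega^*}(\beta)/(k+1)$ is feasible, so $\mathrm{OPT}\ge1-\epsilon/4$ by Lemma 6(a).

**Decoding.** Let $x$ be feasible with $F(x)\ge(1-1/e-\epsilon)\mathrm{OPT}$. Then $F(x)\ge1-1/e-2\epsilon$. We show that either player can recover $j_k$ from $x$.

Suppose first that some word $\omega$ in the player's own set has $v(U_\omega)>\epsilon$. By Lemma 6(b), it also belongs to the other player's set. So $\omega=\omega^*$, and its last letter is $j_k$.

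Otherwise, Lemma 6(c) gives $e^{-|v|}\le1/e+2.5\epsilon$. Hence $1-|v|\le e^{1-|v|}-1\le7\epsilon$, and

$$\sum_{t=0}^k(1-|\rho_t|)=(k+1)(1-|v|)\le7\epsilon(k+1). \tag{18}$$

Put $m_t=\rho_t(U_{j_t})$, so that $m_0=|\rho_0|$. For $t\ge1$, feasibility gives $(\rho_{t-1},\rho_t)\le\sum_j\lambda_j(\chi_j,\chi_{\tau(j)})$ for a probability vector $\lambda$, where $\tau$ is the map used at step $t$.

The intersection bound gives $m_{t-1}\le\lambda_{j_{t-1}}+\epsilon$. The vector $\sum_j\lambda_j\chi_{\tau(j)}$ has mass one, dominates $\rho_t$, and puts mass at least $\lambda_{j_{t-1}}$ on $U_{j_t}$. Therefore
$$m_t\ge\lambda_{j_{t-1}}-(1-|\rho_t|)\ge m_{t-1}-\epsilon-(1-|\rho_t|).$$
Summing and using (18), we get $m_k\ge1-8\epsilon(k+1)\ge3/4$.

The vector $\rho_k$ has mass at most one and entries at most $1/h$. Thus $\rho_k(U_j)\le1/4+\epsilon$ for every $j\ne j_k$. So $j_k$ is the unique maximizer of $\rho_k(U_j)$.

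**Counting rounds.** Suppose a protocol achieves the ratio in $R<\Delta/(128\epsilon)$ rounds. The players simulate it by Lemma 7, and the one who knows the output decodes $j_k$ and announces its parity. The number of messages is at most
$$2\lceil R/\Delta\rceil+1\le\frac1{64\epsilon}+3\le k-1,$$
where we used $\epsilon\le1/400$. The number of bits is at most $2nbR+1\le n^2b/\epsilon$. Since $N/k\ge32c_0n^2b/\epsilon$, this contradicts the Fact when $c_0$ is large. ∎

### A.12 Proof of Theorem 4

We use the following form of the disjointness bound (Razborov, 1992). Deciding whether sets $\Omega_A,\Omega_B\subseteq[N]$ intersect, with error at most $1/3$, requires $\Omega(N)$ bits, even under the promise that they share at most one element.

Let $h=\lfloor d/q\rfloor$ and $N=\lfloor2^{\epsilon h/2}\rfloor$. If $c_1$ is large, then $N=2^{\Omega(\epsilon^2d)}$. Apply Lemma 6 with the index set $[N]$. Let $F$ be $f$ applied to the first $hq$ coordinates. Two nodes at distance $\Delta$ constrain these coordinates to $V(\Omega_A)$ and $V(\Omega_B)$, respectively. All other nodes have the set $\mathcal X$.

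If the sets are disjoint, parts (b) and (c) of Lemma 6 show that every feasible point has value at most $1-1/e+\epsilon/2$. If they intersect, part (a) shows that a successful output has value at least
$$(1-1/e+\epsilon)(1-\epsilon/4)>1-1/e+\epsilon/2.$$
Evaluating $F$ at the output therefore decides disjointness. By Lemma 7, a protocol with $R$ rounds must satisfy $2nbR+1=\Omega(N)$, which proves the theorem. ∎
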